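\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[numbers,compress]{natbib}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\Tr}{Tr}

\title{An Elementary Proof of the Finite-Sample Bound\\ for Physics-Informed Kernel Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Physics-informed kernel regression estimates a function $u^*$ from $n$ noisy values of $u^*$ and $m$ noisy values of $Du^*$, for a linear differential operator $D$. Brogat-Motte, Bona-Pellissier, Meanti and Rosasco proved a high-probability error bound for this method. Their proof depends on the operator Bernstein inequality, and through it on Lieb's concavity theorem. We give a short proof of the full bound that invokes no concentration theorem. Its main step is an exchangeability argument: adding one observation lowers by one the order of a trace moment of the regularized inverse covariance. Iterating this step and applying Markov's inequality gives the only covariance estimate that is needed. The resulting bound has explicit constants and holds for all values of the regularization parameters. The two-regime learning rates follow by substitution.
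\end{abstract}

\section{Introduction}

In many scientific regression problems, measurements of an unknown function $u^*$ come with measurements of a differential quantity $Du^*$, such as a force or the source term of an equation. Kernel ridge regression handles both kinds of data by adding a second least-squares term to its objective. \citet[Theorem~3.1]{source} bounded the error of this estimator, with high probability, in terms of the two sample sizes and two effective dimensions. From this bound they derived rates that improve with the number of differential observations until they saturate.

The difficult step in their proof is the comparison of empirical and population covariances at regularization levels as small as $\log(n)/n$. For this they use \citep[Lemma~3.6]{rudi} with modified constants. That lemma rests on an intrinsic-dimension Bernstein inequality for operators, which in turn rests on Lieb's concavity theorem \citep{tropp15}. The remaining terms are separated by a resolvent identity and bounded by four applications of a Hilbert-space Bernstein inequality, two of them to Hilbert--Schmidt operators.

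We prove the same theorem from first principles. The paper makes three points.
\begin{itemize}
\item Operator concentration can be replaced by a recursion on trace moments, inequality~\eqref{eq:recursion} below. It uses the Sherman--Morrison formula and the symmetry of an i.i.d.\ sample, and it works directly in infinite dimension. This is the new ingredient.
\item The rest of the error is governed by one centered random vector, the gradient of the empirical risk at the population minimizer. With this classical device, no difference of covariance operators has to be estimated in any norm.
\item The argument puts no restriction on the regularization parameters, and it controls value and differential errors together. The rates of \citep{source} in both of their norms then follow from one explicit tuning rule.
\end{itemize}
The complete proof of the theorem is in Appendices~\ref{app:decomp}--\ref{app:theorem}.

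\subsection{Related work}

\textbf{Settings.~~}
Regression with derivative data goes back to the spline literature \citep{kw}, and is now a standard part of physics-informed learning \citep{raissi}. \citet{doumeche24} analyzed kernel estimators with a continuous differential penalty. Since \citep{source} appeared, \citet{doumeche26} and \citet{gogolashvili} have obtained minimax rates for approximate physical laws, with bounds in expectation and a continuous penalty. \citet{leroux} have treated noiseless, actively chosen observations. These results concern different settings, and we know of no other proof of the two-sample deviation bound of \citep{source}.

\textbf{Methods.~~}
The closest argument to ours is that of \citet{mr}. They analyze ridge regression without matrix concentration by adding an independent observation, applying the Sherman--Morrison formula, and using exchangeability. We take this scheme from their Lemma~2, which bounds the expected trace of the population covariance times the regularized inverse empirical covariance. Their bounds are in expectation, and they note that such arguments generally do not give deviation bounds. We extend the scheme to all powers of that operator, which is enough to obtain deviations.

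The extension uses the nonnegativity of the coefficients of a certain polynomial. This is the elementary rank-one case of the Bessis--Moussa--Villani positivity property, in the form of \citet{ls}; see also \citep{katsnelson}. We verify it by multiplying out. The general case is a deep theorem of Stahl, which \citet{tropp25} has applied to minimum eigenvalues of random matrices.

Our other two ingredients are classical, and we include their short proofs. Lemma~\ref{lem:decomp} adapts the decomposition of \citet{sz}, also used in \citep{fs}. Lemma~\ref{lem:vector} is the martingale argument of \citet{yurinskii} and \citet{ps}.

\textbf{Theory.~~}
Effective-dimension bounds for kernel ridge regression were developed in \citep{cdv,hkz,fs}. The covariance inequality in Lemma~\ref{lem:cov} is known up to constants, for instance from \citep{rudi}; our contribution is its proof. Lower bounds on sample covariances have also been obtained by rank-one barrier updates \citep{sv} and by PAC-Bayesian arguments \citep{oliveira}, under moment conditions on one-dimensional marginals that are not assumed here. \citet{mackey} derive finite-dimensional matrix concentration from exchangeable pairs and a mean value trace inequality.

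\section{Physics-informed kernel regression}

\subsection{Problem setup}

The setting is that of \citep{source}. The \textbf{value} observations $(x_i,y_i)_{i\le n}$ are i.i.d.\ copies of a pair $(x,y)\in\cX\times\mathbb R$ with $x\sim\rho$. The \textbf{differential} observations $(z_j,d_j)_{j\le m}$ are i.i.d.\ copies of a pair $(z,d)\in\cX\times\mathbb R$ with $z\sim\rho_D$. The target is $u^*(x)=\E[y\mid x]$. We do not require the two samples to be independent of each other.

\subsection{Physics-informed kernel estimator}

Let $\cH$ be a separable real reproducing kernel Hilbert space on $\cX$, with kernel $k$, inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For $\lambda,\gamma>0$, the physics-informed kernel (PIKS) estimator studied in \citep{source} is
\begin{equation}\label{eq:estimator}
\hat u=\operatorname*{argmin}_{u\in\cH}\;
\frac1n\sum_{i=1}^n\big(u(x_i)-y_i\big)^2
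+\frac\gamma m\sum_{j=1}^m\big(Du(z_j)-d_j\big)^2+\lambda\|u\|^2 .
\end{equation}
We write $a\otimes a$ for the operator $u\mapsto\langle u,a\rangle a$, and $\preceq$ for the order of quadratic forms on self-adjoint operators.

\section{Main results}

We recall the assumptions of \citep{source} in Section~\ref{sec:assumptions}. Section~\ref{sec:bounds} states the finite-sample bound, and Section~\ref{sec:rates} gives the rates that follow from it.

\subsection{Assumptions}\label{sec:assumptions}

The next three assumptions regroup Assumptions~1--5 of \citep{source}.

\begin{assumption}[Regularity]\label{as:reg}
The operator $D$ is a linear differential operator of order $s$ with constant real coefficients, and $k$ is of class $C^{s,s}$.
\end{assumption}

We use this only through the usual reproducing formulas $u(x)=\langle u,\phi(x)\rangle$ and $Du(z)=\langle u,D\phi(z)\rangle$. Here $\phi(x)=k(x,\cdot)$, and $D\phi(z)\in\cH$ is obtained by applying $D$ to the first argument of $k$ \citep[Corollary~4.36]{sc}.

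\begin{assumption}[Boundedness]\label{as:bounded}
Almost surely, $\|\phi(x)\|\le\kappa_V$, $\|D\phi(z)\|\le\kappa_D$, $|y|\le L_V$ and $|d|\le L_D$, where the four constants are positive.
\end{assumption}

\begin{assumption}[Well-specified observations]\label{as:spec}
We have $u^*\in\cH$ and $\E[d\mid z]=Du^*(z)$.
\end{assumption}

The covariance operators and their regularized combination are
\[
\Sigma=\E[\phi(x)\otimes\phi(x)],\qquad
\Sigma_D=\E[D\phi(z)\otimes D\phi(z)],\qquad
A=\Sigma+\gamma\Sigma_D+\lambda I .
\]
Replacing expectations by sample averages defines $\widehat\Sigma$, $\widehat\Sigma_D$ and $\widehat A$. We measure errors in the norm
\[
\|u\|_A^2:=\langle u,Au\rangle
=\|u\|_{L^2(\rho)}^2+\gamma\|Du\|_{L^2(\rho_D)}^2+\lambda\|u\|^2 .
\]
The last assumption, which is Assumption~6 of \citep{source}, is needed only for the rates.

\begin{assumption}[Capacity decomposition]\label{as:capacity}
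We have $\Sigma=\Sigma_1+\Sigma_2$ with $\Sigma_1,\Sigma_2\succeq0$, and there are $c_1,c_2>0$ and $\alpha,r\in[0,1]$ such that
\[
\Tr\big((\Sigma_1+\tau I)^{-1}\Sigma_1\big)\le c_1\tau^{-\alpha},\qquad
\Tr\big((\Sigma_D+\tau I)^{-1}\Sigma_2\big)\le c_2\tau^{-r}
\qquad(0<\tau\le1).
\]
\end{assumption}

\subsection{Finite-sample bounds}\label{sec:bounds}

The bias and capacity terms of \citep{source}, which depend on $\lambda$ and $\gamma$ through $A$, are
\[
\cB=\|A^{-1/2}u^*\|,\qquad
\cN_V=\Tr(A^{-1}\Sigma)^{1/2},\qquad
\cN_D=\Tr(A^{-1}\Sigma_D)^{1/2}.
\]
We abbreviate $\kappa=\max\{\kappa_V,\kappa_D\}$ and $L=\max\{L_V,L_D\}+\kappa\|u^*\|$.

\begin{theorem}[Finite-sample bound]\label{thm:main}
Suppose that Assumptions~\ref{as:reg}--\ref{as:spec} hold. Let $\lambda,\gamma>0$ and $\delta\in(0,1/2)$, and set
\[
t=\log\frac2\delta,\qquad
K=e^2\Big(1+\frac{\kappa^2}{\lambda n}\log\frac{2n}\delta
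+\frac{\gamma\kappa^2}{\lambda m}\log\frac{2m}\delta\Big).
\]
With probability at least $1-2\delta$,
\begin{equation}\label{eq:explicit}
\|\hat u-u^*\|_A\le
KL\left[\frac{2\kappa t}{\sqrt\lambda}\Big(\frac1n+\frac\gamma m\Big)
+3\sqrt t\,\Big(\frac{\cN_V}{\sqrt n}+\gamma\frac{\cN_D}{\sqrt m}\Big)\right]
+\lambda\cB .
\end{equation}
In particular, if
\begin{equation}\label{eq:cond}
\lambda\ge\frac{36}n\log\frac{2n}\delta
\qquad\text{and}\qquad
\frac\lambda\gamma\ge\frac{36}m\log\frac{2m}\delta,
\end{equation}
then on the same event
\begin{equation}\label{eq:source}
\|\hat u-u^*\|_{L^2(\rho)}\le
c\log\frac4\delta\left[\frac1{\sqrt\lambda}\Big(\frac1n+\frac\gamma m\Big)
+\frac{\cN_V}{\sqrt n}+\gamma\frac{\cN_D}{\sqrt m}+\lambda\cB\right],
\end{equation}
where $c=1+e^2(1+\kappa^2/18)(2\kappa+3)L$ depends only on $\kappa_V,\kappa_D,L_V,L_D$ and $\|u^*\|$.
\end{theorem}

\begin{proof}[Sketch of proof]
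If $A\preceq K\widehat A$, the normal equation bounds the estimation error by $K$ times the norm of a centered sum of vectors. A scalar martingale controls that norm. To prove $A\preceq K\widehat A$, take either sample, with covariance $C$, and let $M_j$ be $C$ normalized by the regularized sum of the first $j$ outer products. Exchangeability gives
\[
\E\Tr M_j^{\,q}\le\frac e{j+1}\,\E\Tr M_{j+1}^{\,q-1}.
\]
We iterate from a logarithmic value of $q$ down to $1$ and apply Markov's inequality. Appendix~\ref{app:proofs} gives the details.
\end{proof}

Inequality~\eqref{eq:source} is Theorem~3.1 of \citep{source}, without its upper restrictions on $\lambda$ and $\lambda/\gamma$. The appendix of that paper states a sharper form, with $\sqrt{\log(4/\delta)}$ on the capacity terms and no logarithm on the bias. Under \eqref{eq:cond}, that form also follows from \eqref{eq:explicit}.

\subsection{Learning rates}\label{sec:rates}

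Since \eqref{eq:explicit} holds for all parameters, there are no admissibility conditions to check when tuning them. As in \citep{source}, the symbol $\lesssim$ hides constants independent of $n,m$ and logarithmic factors in $n$, $m$ and $1/\delta$.

\begin{corollary}[Rates for values and differential quantities]\label{cor:rates}
Suppose that Assumptions~\ref{as:reg}--\ref{as:capacity} hold, and let
\[
\lambda_*=\max\Big\{n^{-\frac1{1+\alpha}},\;n^{-\frac12}m^{-\frac{1-r}4}\Big\}.
\]
For any fixed $\lambda\in[\lambda_*,1]$ and $\gamma=\lambda\sqrt m$, we have $\|\hat u-u^*\|_A\lesssim\sqrt\lambda$ with probability at least $1-2\delta$. In particular:
\begin{itemize}
\item for $\lambda=\lambda_*$,
\[
\|\hat u-u^*\|_{L^2(\rho)}\lesssim\sqrt{\lambda_*}
=\max\Big\{n^{-\frac1{2(1+\alpha)}},\;n^{-\frac14}m^{-\frac{1-r}8}\Big\};
\]
\item for $\lambda=\max\{\lambda_*,m^{-1/2}\}$, we have $\gamma\ge1$ and
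\[
\|\hat u-u^*\|_{L^2(\rho)}+\|D\hat u-Du^*\|_{L^2(\rho_D)}\lesssim\sqrt{\lambda_*}+m^{-1/4}.
\]
\end{itemize}
\end{corollary}

These are the rates in Corollaries~3.1 and~3.2 of \citep{source}. For $r<1$, the two terms in $\lambda_*$ are equal at $m=n^{\frac{2(1-\alpha)}{(1+\alpha)(1-r)}}$, which is the saturation threshold found there.

\section{Conclusion and research directions}

The high-probability analysis of PIKS needs the empirical covariance to be bounded only from below, and only up to a constant factor. Exchangeability gives such a bound once it is applied to higher trace moments. Our covariance lemma does not give two-sided concentration, and it uses boundedness to limit the effect of one observation. It would be useful to know whether the same recursion works for unbounded features under tail assumptions.

{\small
\begin{thebibliography}{99}

\bibitem[Brogat-Motte et~al.(2026)]{source}
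L.~Brogat-Motte, J.~Bona-Pellissier, G.~Meanti, and L.~Rosasco.
Fast learning rates for physics-informed kernel methods. arXiv:2609.18901, 2026.

\bibitem[Rudi et~al.(2013)]{rudi}
A.~Rudi, G.~D. Canas, and L.~Rosasco.
On the sample complexity of subspace learning.
In \emph{Advances in Neural Information Processing Systems}, 2013. Extended version: arXiv:1408.5032.

\bibitem[Tropp(2015)]{tropp15}
J.~A. Tropp. An introduction to matrix concentration inequalities.
\emph{Foundations and Trends in Machine Learning}, 8, 2015.

\bibitem[Kimeldorf and Wahba(1971)]{kw}
G.~Kimeldorf and G.~Wahba. Some results on Tchebycheffian spline functions.
\emph{Journal of Mathematical Analysis and Applications}, 33, 1971.

\bibitem[Raissi et~al.(2019)]{raissi}
M.~Raissi, P.~Perdikaris, and G.~E. Karniadakis.
Physics-informed neural networks: A deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations.
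\emph{Journal of Computational Physics}, 378, 2019.

\bibitem[Doum\`eche et~al.(2024)]{doumeche24}
N.~Doum\`eche, F.~Bach, G.~Biau, and C.~Boyer.
Physics-informed machine learning as a kernel method. In \emph{Conference on Learning Theory}, 2024.

\bibitem[Doum\`eche(2026)]{doumeche26}
N.~Doum\`eche. Minimax rates for imperfect physics-informed regression. arXiv:2610.29532, 2026.

\bibitem[Gogolashvili(2026)]{gogolashvili}
D.~Gogolashvili. When does physical information help learning? Minimax rates for regression under an approximate physical law. arXiv:2612.37278, 2026.

\bibitem[Leroux et~al.(2026)]{leroux}
H.~Leroux, L.~Brogat-Motte, J.~Bona-Pellissier, and L.~Rosasco.
A-PIKS: Active learning for physics-informed kernel methods. arXiv:2612.15598, 2026.

\bibitem[Mourtada and Rosasco(2022)]{mr}
J.~Mourtada and L.~Rosasco. An elementary analysis of ridge regression with random design.
\emph{Comptes Rendus Math\'ematique}, 360, 2022. arXiv:2203.08564.

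\bibitem[Lieb and Seiringer(2004)]{ls}
E.~H. Lieb and R.~Seiringer. Equivalent forms of the Bessis--Moussa--Villani conjecture.
\emph{Journal of Statistical Physics}, 115, 2004.

\bibitem[Katsnelson(2016)]{katsnelson}
V.~Katsnelson. On a special case of the Herbert Stahl theorem. arXiv:1606.06911, 2016.

\bibitem[Tropp(2025)]{tropp25}
J.~A. Tropp. Comparison theorems for the minimum eigenvalue of a random positive-semidefinite matrix. arXiv:2501.16578, 2025.

\bibitem[Smale and Zhou(2007)]{sz}
S.~Smale and D.-X. Zhou. Learning theory estimates via integral operators and their approximations.
\emph{Constructive Approximation}, 26, 2007.

\bibitem[Fischer and Steinwart(2020)]{fs}
S.~Fischer and I.~Steinwart. Sobolev norm learning rates for regularized least-squares algorithms.
\emph{Journal of Machine Learning Research}, 21, 2020.

\bibitem[Yurinskii(1976)]{yurinskii}
V.~V. Yurinskii. Exponential inequalities for sums of random vectors.
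\emph{Journal of Multivariate Analysis}, 6, 1976.

\bibitem[Pinelis and Sakhanenko(1986)]{ps}
I.~F. Pinelis and A.~I. Sakhanenko. Remarks on inequalities for large deviation probabilities.
\emph{Theory of Probability and its Applications}, 30, 1986.

\bibitem[Caponnetto and De~Vito(2007)]{cdv}
A.~Caponnetto and E.~De~Vito. Optimal rates for the regularized least-squares algorithm.
\emph{Foundations of Computational Mathematics}, 7, 2007.

\bibitem[Hsu et~al.(2014)]{hkz}
D.~Hsu, S.~M. Kakade, and T.~Zhang. Random design analysis of ridge regression.
\emph{Foundations of Computational Mathematics}, 14, 2014.

\bibitem[Srivastava and Vershynin(2013)]{sv}
N.~Srivastava and R.~Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments.
\emph{Annals of Probability}, 41, 2013.

\bibitem[Oliveira(2016)]{oliveira}
R.~I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares.
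\emph{Probability Theory and Related Fields}, 166, 2016.

\bibitem[Mackey et~al.(2014)]{mackey}
L.~Mackey, M.~I. Jordan, R.~Y. Chen, B.~Farrell, and J.~A. Tropp.
Matrix concentration inequalities via the method of exchangeable pairs.
\emph{Annals of Probability}, 42, 2014.

\bibitem[Steinwart and Christmann(2008)]{sc}
I.~Steinwart and A.~Christmann. \emph{Support Vector Machines}. Springer, 2008.

\end{thebibliography}
}

\appendix

\section{Proofs}\label{app:proofs}

Section~\ref{app:decomp} reduces the theorem to a covariance comparison and a bound on a random vector. Both are proved in Section~\ref{app:prob} and combined in Section~\ref{app:theorem}. The last two sections treat the rates and vector-valued operators.

\subsection{Error decomposition}\label{app:decomp}

Let $\bar u=(I-\lambda A^{-1})u^*$. Since $0\preceq\lambda A^{-1}\preceq I$, we have $\|\bar u\|\le\|u^*\|$. Define
\begin{equation}\label{eq:g}
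g=\frac1n\sum_{i=1}^n\big(y_i-\bar u(x_i)\big)\phi(x_i)
+\frac\gamma m\sum_{j=1}^m\big(d_j-D\bar u(z_j)\big)D\phi(z_j)-\lambda\bar u .
\end{equation}

\begin{lemma}[Error decomposition]\label{lem:decomp}
We have $\E g=0$. Moreover, whenever $A\preceq K\widehat A$,
\[
\|\hat u-u^*\|_A\le K\|A^{-1/2}g\|+\lambda\cB .
\]
\end{lemma}

\begin{proof}
By Assumption~\ref{as:spec},
\[
\E g=(A-\lambda I)(u^*-\bar u)-\lambda\bar u=A(u^*-\bar u)-\lambda u^*=0 .
\]
With $h=\hat u-\bar u$, the first-order condition for \eqref{eq:estimator} reads $\widehat Ah=g$. Hence
\[
\|h\|_A^2\le K\langle h,\widehat Ah\rangle=K\langle h,g\rangle\le K\|h\|_A\,\|A^{-1/2}g\| .
\]
Since $\|\bar u-u^*\|_A=\lambda\cB$, the triangle inequality gives the claim.
\end{proof}

\subsection{High-probability bounds}\label{app:prob}

We begin with the effect of adding one observation.

\begin{lemma}[Rank-one update]\label{lem:rankone}
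Let $C,T\succeq0$ be bounded operators with $T$ invertible, and let $v\in\cH$. Put $R=T^{-1}$, $\widetilde R=(T+v\otimes v)^{-1}$ and $\ell=\langle v,Rv\rangle$. For every integer $q\ge2$,
\[
\langle v,R(CR)^{q-1}v\rangle\le(1+\ell)^q\,\langle v,\widetilde R(C\widetilde R)^{q-1}v\rangle .
\]
\end{lemma}

\begin{proof}
We may assume $v\ne0$, so that $\ell>0$. The Sherman--Morrison formula gives
\[
\widetilde R=R-\frac{Rv\otimes Rv}{1+\ell},\qquad \widetilde Rv=\frac{Rv}{1+\ell}.
\]
Let $w=C^{1/2}Rv$ and $P=C^{1/2}(R-\ell^{-1}Rv\otimes Rv)C^{1/2}$. The Cauchy--Schwarz inequality $\langle u,Rv\rangle^2\le\ell\langle u,Ru\rangle$ shows that $P\succeq0$, and we have
\[
C^{1/2}RC^{1/2}=P+\frac{w\otimes w}{\ell},\qquad
C^{1/2}\widetilde RC^{1/2}=P+\frac{w\otimes w}{\ell(1+\ell)} .
\]
The polynomial $f(\tau)=\langle w,(P+\tau\,w\otimes w)^{q-2}w\rangle$ has degree at most $q-2$. Its coefficients are nonnegative, because multiplying out expresses each of them as a sum of products of numbers $\langle w,P^iw\rangle\ge0$. Therefore
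\[
\langle v,R(CR)^{q-1}v\rangle=f\Big(\frac1\ell\Big)
\le(1+\ell)^{q-2}f\Big(\frac1{\ell(1+\ell)}\Big)
=(1+\ell)^q\langle v,\widetilde R(C\widetilde R)^{q-1}v\rangle .\qedhere
\]
\end{proof}

\begin{lemma}[Covariance comparison]\label{lem:cov}
Let $X_1,\dots,X_N$ be i.i.d.\ in $\cH$, with $\|X_1\|\le\kappa$ and $C=\E[X_1\otimes X_1]$. For $0<\eta\le1/e$, with probability at least $1-\eta$,
\[
C\preceq\frac{e^2}N\Big(\sum_{i=1}^NX_i\otimes X_i+\kappa^2\log\frac N\eta\;I\Big).
\]
\end{lemma}

\begin{proof}
Extend the sample to an infinite i.i.d.\ sequence. Let $p=\lfloor\log(N/\eta)\rfloor\ge1$ and
\[
S_j=\sum_{i=1}^jX_i\otimes X_i,\qquad
R_j=(S_j+p\kappa^2I)^{-1},\qquad
M_j=R_j^{1/2}CR_j^{1/2}.
\]
Since $R_j\preceq I/(p\kappa^2)$ and $\Tr C\le\kappa^2$, both $\Tr M_j$ and $\langle X_{j+1},R_jX_{j+1}\rangle$ are at most $1/p$.

For $2\le q\le p$, write $Q_j=R_j(CR_j)^{q-1}=R_j^{1/2}M_j^{q-1}R_j^{1/2}$. Then
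\begin{align}
\E\Tr M_j^{\,q}
&=\E\langle X_{j+1},Q_jX_{j+1}\rangle\notag\\
&\le e\,\E\langle X_{j+1},Q_{j+1}X_{j+1}\rangle\notag\\
&=\frac e{j+1}\,\E\Tr(S_{j+1}Q_{j+1})\notag\\
&\le\frac e{j+1}\,\E\Tr M_{j+1}^{\,q-1}.\label{eq:recursion}
\end{align}
The first line holds because $X_{j+1}$ is independent of $Q_j$. The second is Lemma~\ref{lem:rankone}, with $(1+1/p)^q\le e$. The third holds because $Q_{j+1}$ is a symmetric function of $X_1,\dots,X_{j+1}$. The fourth uses $R_{j+1}^{1/2}S_{j+1}R_{j+1}^{1/2}\preceq I$.

Starting from $j=N$ and $q=p$, apply \eqref{eq:recursion} $p-1$ times. As $\Tr M_{N+p-1}\le1$, this gives $\E\Tr M_N^{\,p}\le(e/N)^{p-1}$. By Markov's inequality,
\[
\PP\Big(\|M_N\|_{\mathrm{op}}>\frac{e^2}N\Big)
\le\Big(\frac N{e^2}\Big)^p\Big(\frac eN\Big)^{p-1}=Ne^{-p-1}\le\eta .
\]
Outside this event, $C\preceq(e^2/N)R_N^{-1}$, which implies the claim.
\end{proof}

The remaining estimate is the classical bound on the average of bounded vectors \citep{yurinskii,ps}.

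\begin{lemma}[Vector averages]\label{lem:vector}
Let $\zeta,\zeta_1,\dots,\zeta_N$ be i.i.d.\ in $\cH$, with $\|\zeta\|\le b$ and $\E\|\zeta\|^2\le\sigma^2$, where $b>0$ and $\sigma\ge0$. For $t\ge1$, with probability at least $1-e^{-t}$,
\[
\Big\|\frac1N\sum_{i=1}^N\zeta_i-\E\zeta\Big\|\le\frac{2bt}N+3\sigma\sqrt{\frac tN}.
\]
\end{lemma}

\begin{proof}
Let $F=\|\sum_i(\zeta_i-\E\zeta)\|$. Then $\E F\le(\E F^2)^{1/2}\le\sigma\sqrt N$. Given $\zeta_1,\dots,\zeta_{i-1}$, the conditional expectation $\E[F\mid\zeta_1,\dots,\zeta_i]$ is a $1$-Lipschitz function $\psi$ of $\zeta_i$. So the $i$th martingale increment of $F$ is at most $2b$ in absolute value, and its conditional variance is at most $\E_\zeta(\psi(\zeta)-\psi(0))^2\le\sigma^2$.

Applying $e^a\le1+a+a^2$, valid for $|a|\le1$, to each increment in turn gives $\E e^{\theta(F-\E F)}\le e^{N\theta^2\sigma^2}$ for $0<\theta\le1/(2b)$. Take $1/\theta=2b+\sigma\sqrt{N/t}$. By Markov's inequality, with probability at least $1-e^{-t}$,
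\[
F\le\sigma\sqrt N+N\theta\sigma^2+t/\theta\le2bt+3\sigma\sqrt{Nt}.\qedhere
\]
\end{proof}

\subsection{Finite-sample bounds}\label{app:theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:cov} with $\eta=\delta/2$ to the vectors $\phi(x_i)$ and to the vectors $D\phi(z_j)$. With probability at least $1-\delta$,
\[
A\preceq e^2\Big(\widehat\Sigma+\frac{\kappa^2}n\log\frac{2n}\delta\;I\Big)
+\gamma e^2\Big(\widehat\Sigma_D+\frac{\kappa^2}m\log\frac{2m}\delta\;I\Big)+\lambda I
\preceq K\widehat A .
\]
Next, put
\[
\zeta_i=\big(y_i-\bar u(x_i)\big)A^{-1/2}\phi(x_i),\qquad
\zeta_j'=\big(d_j-D\bar u(z_j)\big)A^{-1/2}D\phi(z_j).
\]
Since $\E g=0$, definition \eqref{eq:g} gives
\[
A^{-1/2}g=\frac1n\sum_{i=1}^n(\zeta_i-\E\zeta_i)+\frac\gamma m\sum_{j=1}^m(\zeta_j'-\E\zeta_j').
\]
The scalar residuals in $\zeta_i$ and $\zeta_j'$ are bounded by $L$, because $\|\bar u\|\le\|u^*\|$. Thus
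\[
\|\zeta_i\|,\|\zeta_j'\|\le\frac{L\kappa}{\sqrt\lambda},\qquad
\E\|\zeta_i\|^2\le L^2\cN_V^2,\qquad
\E\|\zeta_j'\|^2\le L^2\cN_D^2 .
\]
Apply Lemma~\ref{lem:vector} to each average, with $t=\log(2/\delta)>1$. With probability at least $1-\delta$,
\[
\|A^{-1/2}g\|\le
L\left[\frac{2\kappa t}{\sqrt\lambda}\Big(\frac1n+\frac\gamma m\Big)
+3\sqrt t\,\Big(\frac{\cN_V}{\sqrt n}+\gamma\frac{\cN_D}{\sqrt m}\Big)\right].
\]
A union bound and Lemma~\ref{lem:decomp} prove \eqref{eq:explicit}. Under \eqref{eq:cond} we have $K\le e^2(1+\kappa^2/18)$. Then \eqref{eq:source} follows from $\|\cdot\|_{L^2(\rho)}\le\|\cdot\|_A$ and $1\le\sqrt t\le t\le\log(4/\delta)$.
\end{proof}

\subsection{Learning rates}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
We have $1/n\le\lambda$ and $\gamma/m\le\lambda$. Hence $K$ is at most logarithmic in $n$, $m$ and $1/\delta$, and $\lambda^{-1/2}(1/n+\gamma/m)\le2\sqrt\lambda$. From $A\succeq\lambda I$ we get
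\[
\lambda\cB\le\sqrt\lambda\,\|u^*\|,\qquad
\gamma\frac{\cN_D}{\sqrt m}=\lambda\cN_D\le\kappa\sqrt\lambda .
\]
Finally, $A\succeq\Sigma_1+\lambda I$ and $A\succeq\gamma(\Sigma_D+m^{-1/2}I)$. Assumption~\ref{as:capacity} and $\lambda\ge\lambda_*$ therefore give
\[
\frac{\cN_V^2}n\le\frac{c_1\lambda^{-\alpha}}n+\frac{c_2\,m^{-(1-r)/2}}{n\lambda}\le(c_1+c_2)\lambda .
\]
Every term in \eqref{eq:explicit} is thus $\lesssim\sqrt\lambda$. The two particular cases follow from the definition of $\|\cdot\|_A$.
\end{proof}

\subsection{Vector-valued operators}

The proof also covers the extension in \citep{source} to $D=(D_1,\dots,D_J)$, with the squared Euclidean loss on differential observations and $\Sigma_D=\sum_a\E[D_a\phi(z)\otimes D_a\phi(z)]$. Assume that $\|d\|_2\le L_D$ and $\|D_a\phi(z)\|\le\kappa_a$, and put $\kappa_D^2=\sum_a\kappa_a^2$.

Apply Lemma~\ref{lem:cov} to each component with $\eta=\delta/(2J)$, and add the resulting inequalities. This replaces $\log(2m/\delta)$ by $\log(2Jm/\delta)$ in $K$. In \eqref{eq:g} and in $\zeta_j'$, sum over the components. The residual vector has Euclidean norm at most $L$, so the Cauchy--Schwarz inequality gives
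\[
\|\zeta_j'\|^2\le L^2\sum_{a=1}^J\|A^{-1/2}D_a\phi(z_j)\|^2 .
\]
Both bounds on $\zeta_j'$ are therefore unchanged, and \eqref{eq:explicit} holds with the modified $K$.

\end{document}
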